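\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp damping thresholds for the strong convergence of a Tikhonov regularized second-order plus first-order primal-dual dynamical system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the primal-dual system of Zhu, Hu and Fang, with damping $\alpha/t$ and Tikhonov parameter $\epsilon(t)$, for minimizing a smooth convex function subject to $Ax=b$ in Hilbert spaces. For slowly vanishing $\epsilon$, strong convergence to the minimal norm solution was known for $\alpha\ge3$, provided that the trajectory eventually stays inside or outside a certain ball. For $\epsilon(t)=c/t^r$ with $0<r<2$ we remove this proviso and determine how much damping is needed. The answer depends on $A$. If the range of $A$ is not closed, convergence holds for all data if and only if $\alpha\ge1+r$, and below this value trajectories can be unbounded. If the range is closed, the weaker condition $\alpha>\max\{1+r/2,3r/2\}$ is sufficient. It is also necessary when $A\ne0$ has an infinite-dimensional kernel, or a nontrivial kernel if $r\le1$. Apart from the endpoint $\alpha=1+r$, the convergence results cover parameters $\epsilon$ that are not powers and come with little-$o$ rates.
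\end{abstract}

\noindent\textbf{AMS classification:} 34D05; 37N40; 46N10; 90C25.

\section{Introduction}

Throughout, $\X$ and $\Y$ are real Hilbert spaces and $A:\X\to\Y$ is a bounded linear operator with adjoint $A^*$. The problem to be solved is
\begin{equation}\label{P}
\min_{x\in\X} f(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
where $b\in\Y$ and $f:\X\to\R$ is convex with a Lipschitz continuous gradient. We are interested in dynamics that converge in norm to the solution $x^*$ of minimal norm.

In the unconstrained case, Attouch, Chbani and Riahi \cite{ACR18} added a Tikhonov term to the continuous model of Nesterov's method due to Su, Boyd and Cand\`es \cite{SBC}:
\[
\mathrm{(AVD)}_{\alpha,\epsilon}\qquad \ddot x(t)+\frac\alpha t\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0 .
\]
For slowly vanishing $\epsilon$ their argument gives $\liminf_{t\to\infty}\|x(t)-x^*\|=0$. It gives a full limit under the \emph{ball condition}: either $\|x(t)\|<\|x^*\|$ for all large $t$, or $\|x(t)\|\ge\|x^*\|$ for all large $t$. Li, He and Xiao \cite{LHX} recently removed this condition for $\epsilon(t)=c/t^r$ when $r<2$, $\alpha\ge3$, and when $r=2$, $\alpha>3$.

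For problem \eqref{P}, building on He, Hu and Fang \cite{HHF}, Zhu, Hu and Fang \cite{ZHF} introduced the system
\begin{equation}\label{S}
\begin{cases}
\ddot x(t)+\dfrac\alpha t\dot x(t)=-\nabla f(x(t))-A^*\lambda(t)-\rho A^*(Ax(t)-b)-\epsilon(t)x(t),\\[4pt]
\dot\lambda(t)=t\Big(A\big(x(t)+\dfrac t{\alpha-1}\dot x(t)\big)-b\Big),
\end{cases}
\end{equation}
with $t\ge t_0>0$, $\alpha>1$ and $\rho\ge0$. Their main result \cite[Theorem 4.2]{ZHF} assumes that $\alpha\ge3$, $\rho>0$, and that $\epsilon$ is nonincreasing with $t^2\epsilon(t)\to\infty$ and $\int^\infty\epsilon(t)\,dt/t<\infty$. It concludes that $\liminf\|x(t)-x^*\|=0$, and that $x(t)\to x^*$ under the ball condition. Extensions with time scaling or separable structure \cite{ZHF2,SZT,LHHX} have conclusions of the same form. The ball condition has been avoided for other damping laws. The paper \cite{ZHF3} treats a slowly damped system. Li and Xiao \cite{LX} treat, in finite dimensions, damping proportional to $\sqrt{\epsilon(t)}$, which has the form $\alpha/t$ only for $\epsilon(t)=c/t^2$.

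This paper analyzes \eqref{S} in the whole range $\alpha>1$ in which it is defined, for every $\rho\ge0$. The contributions are the following. In (b)--(d), $\epsilon(t)=c/t^r$ with $c>0$ and $0<r<2$. These are exactly the powers allowed in \cite[Theorem 4.2]{ZHF}.
\begin{itemize}
\item[(a)] The conclusions of \cite[Theorem 4.2]{ZHF} hold whenever $\epsilon$ decreases to $0$ and $t^{\min\{2,\alpha-1\}}\epsilon(t)\to\infty$ (Theorem \ref{thm:general}).
\item[(b)] For every $A$, the condition $\alpha\ge1+r$ implies $x(t)\to x^*$, with no ball condition (Theorems \ref{thm:strong} and \ref{thm:end}).
\item[(c)] If $A$ has closed range, it is enough that $\alpha>\max\{1+r/2,3r/2\}$ (Theorem \ref{thm:strong}).
\item[(d)] The condition in (b) is necessary for \emph{each} $A$ whose range is not closed. The condition in (c) is necessary for each $A\ne0$ with infinite-dimensional kernel and, if $r\le1$, for each $A\ne0$ with nontrivial kernel (Theorem \ref{thm:main}).
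\end{itemize}

The thresholds $1+r$ and $1+r/2$ are caused by the constraint, and to our knowledge they are new. The intuition is that the dual equation can be written as
\[
\dot\lambda=\frac{t^{3-\alpha}}{\alpha-1}\,\frac d{dt}\big(t^{\alpha-1}(Ax-b)\big),
\]
so the multiplier does not react to a violation proportional to $t^{1-\alpha}$. The Tikhonov term has to dominate the effect of this violation on the Lagrangian. That effect is quadratic when the range is closed, but it can be nearly linear otherwise.

Section 2 fixes the notation and two lemmas. Section 3 derives the energy identity and proves (a). Section 4 proves (b) and (c). Section 5 constructs the examples that prove (d).

\section{Preliminary results}

Let $\mathcal L_\rho(x,\lambda)=f(x)+\ip\lambda{Ax-b}+\frac\rho2\|Ax-b\|^2$, let $S$ be the solution set of \eqref{P}, and let
\[
\Omega=\{(x,\lambda):\nabla f(x)+A^*\lambda=0,\ Ax=b\}.
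\]
We call $(f,b)$ \emph{admissible} if $f$ is convex with Lipschitz gradient and $\Omega\ne\emptyset$. As in \cite{ZHF}, the data are always admissible, and $\epsilon:[t_0,\infty)\to(0,\infty)$ is $C^1$, nonincreasing and tends to $0$. The vector field of \eqref{S} is continuous, and it is globally Lipschitz in the state on compact time intervals. Hence the values of $(x,\dot x,\lambda)$ at any one time determine a unique classical solution on $[t_0,\infty)$.

Let $x^*=\operatorname{Proj}_S0$ and take $(\bar x,\lambda^*)\in\Omega$. The point $\bar x$ minimizes $\mathcal L_\rho(\cdot,\lambda^*)$, and this function has the same value at $x^*$. So $(x^*,\lambda^*)\in\Omega$. Put
\[
F(z)=\mathcal L_\rho(z,\lambda^*)-\mathcal L_\rho(x^*,\lambda^*),\qquad
\Theta(z)=F(z)+\|Az-b\|^2,\qquad
N(z)=\tfrac12(\|z\|^2-\|x^*\|^2).
\]
Then $F\ge0$ is convex with Lipschitz gradient, $F(x^*)=0$, $\nabla F(x^*)=0$, and $S=\{\Theta=0\}$. We write $N_-=\max\{-N,0\}$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

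\begin{lemma}\label{lem:sel}
\begin{itemize}
\item[(i)] If $\Theta(z_j)\to0$ and $\limsup N(z_j)\le0$, then $\|z_j-x^*\|\to0$.
\item[(ii)] For every $\eta>0$ there is $C_\eta$ such that $N_-\le\eta+C_\eta\Theta$ on $\X$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The sequence is bounded. By weak lower semicontinuity, each weak cluster point lies in $S$ and has norm at most $\|x^*\|$, so it equals $x^*$. Weak convergence and $\limsup\|z_j\|\le\|x^*\|$ give strong convergence.

(ii) By (i), $\Theta$ is bounded away from $0$ on $\{N\le-\eta\}$. Moreover $N_-\le\frac12\|x^*\|^2$.
\end{proof}

\begin{lemma}[{\cite[Theorem 2.4]{ALM}}]\label{lem:ext}
Let $L>0$ and let $(x_i,g_i,\phi_i)_{i\in I}$ be any family in $\X\times\X\times\R$ such that
\[
\phi_j-\phi_i-\ip{g_i}{x_j-x_i}\ge\frac1{2L}\|g_j-g_i\|^2\qquad(i,j\in I).
\]
Then there is a convex $f:\X\to\R$ with $L$-Lipschitz gradient such that $f(x_i)=\phi_i$ and $\nabla f(x_i)=g_i$ for all $i$.
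\end{lemma}
The result in \cite{ALM} is stated for data on a subset of $\X$. This is the same thing, since the inequalities force $(g_i,\phi_i)=(g_j,\phi_j)$ when $x_i=x_j$.

\section{Convergence properties of the solution trajectories}

We use the logarithmic time $\tau=\ln t$, and a prime denotes $d/d\tau=t\,d/dt$. Recall that $u'\le-\kappa u+o(1)$ implies $\limsup u\le0$. Set
\[
a=\alpha-1,\qquad k=2-a,\qquad \omega=t^2\epsilon,\qquad p=-\epsilon'/\epsilon\ge0 ,
\]
so that $\omega'=(2-p)\omega$. If $\epsilon=c/t^r$, then $p\equiv r$. For a solution of \eqref{S} let
\[
y=x-x^*,\qquad v=ay+y',\qquad \ell=\lambda-\lambda^*,\qquad \nu=Ay-a\ell/t^2 .
\]
In these variables \eqref{S} reads
\begin{equation}\label{log}
y'=v-ay,\qquad v'=-t^2\big(\nabla F(x)+A^*\ell+\epsilon x\big),\qquad a\ell'=t^2Av .
\end{equation}
Along the trajectory we write $N=N(x)$ and $n=\frac12\|x\|^2$, and we define
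\[
\varphi=\frac{F(x)}\epsilon,\qquad K=\frac{\|v\|^2+a\|\ell\|^2}{2\omega},\qquad
D=\Big\langle\frac{\nabla F(x)}\epsilon+x,\,y\Big\rangle-\varphi,
\]
\[
W=\varphi+N+K,\qquad w=\varphi+n+K=W+\tfrac12\|x^*\|^2 .
\]
The functions $\epsilon W$ and $\epsilon w$ are the energies $\widehat{\mathcal E}$ and $\widetilde{\mathcal E}$ of \cite{ZHF}.

\begin{lemma}\label{lem:energy}
Every solution of \eqref{S} satisfies
\begin{gather}
W'=(p-a)\varphi-aD-(2-p)K,\qquad D\ge\ip xy=N+\tfrac12\|y\|^2,\label{W}\\
\nu'=-a\nu+ak\,\ell/t^2.\label{nu}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{log},
\[
(\varphi+N)'=p\varphi+\ip{\nabla F(x)/\epsilon+x}{v-ay},\qquad
K'=-(2-p)K-\ip{\nabla F(x)/\epsilon+x}{v},
\]
because the two terms containing $\ip\ell{Av}$ cancel. Adding gives the identity in \eqref{W}. The inequality follows from $\ip{\nabla F(x)}y\ge F(x)$. Finally, $\nu'=-aAy+2a\ell/t^2$, which is \eqref{nu}.
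\end{proof}

\begin{theorem}\label{thm:general}
Let $\alpha>1$, $\rho\ge0$ and $m=\min\{2,\alpha-1\}$. Every solution of \eqref{S} satisfies $\Theta(x(t))\to0$. If $t^m\epsilon(t)\to\infty$, then $\liminf_{t\to\infty}\|x(t)-x^*\|=0$, and $\|x(t)-x^*\|\to0$ under the ball condition.
\end{theorem}
\begin{proof}
From \eqref{W} and $D\ge N$ we get
\begin{equation}\label{eW}
(\epsilon W)'\le-\epsilon\big(a\varphi+(a+p)N+2K\big).
\end{equation}
Substituting $N=n-\frac12\|x^*\|^2$ gives
\begin{equation}\label{ew}
(\epsilon w)'\le-m\,\epsilon w+\tfrac a2\|x^*\|^2\epsilon .
\end{equation}
Hence $\epsilon w\to0$, so $F(x)\to0$ and $\ell/t\to0$. Then \eqref{nu} gives $\nu\to0$, and so $Ay\to0$. This proves $\Theta(x)\to0$.

Now let $t^m\epsilon\to\infty$. If $N\ge0$ for all large $t$, then \eqref{eW} gives $(\epsilon W)'\le-m\epsilon W$ for such $t$. Thus $N\le W\le C/(t^m\epsilon)\to0$, and $x(t)\to x^*$ by Lemma \ref{lem:sel}(i). Otherwise there are times $t_j\to\infty$ with $N(x(t_j))<0$. Lemma \ref{lem:sel}(i) gives $x(t_j)\to x^*$ along every such sequence, which proves the remaining assertions.
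\end{proof}

\begin{remark}
For $\alpha\ge3$ this is \cite[Theorem 4.2]{ZHF} without the assumptions $\rho>0$ and $\int^\infty\epsilon\,dt/t<\infty$. The case distinction in the proof comes from \cite{ACR18,ZHF}.
\end{remark}

\section{Strong convergence of the trajectory to the minimal norm solution}

We now dispense with the ball condition. The first theorem covers every case except the endpoint $\alpha=1+r$.

\begin{theorem}\label{thm:strong}
Let $\rho\ge0$ and $r:=\limsup_{t\to\infty}\big(-t\dot\epsilon(t)/\epsilon(t)\big)<2$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\alpha>1+r$;
\item[(ii)] $A$ has closed range and $\alpha>\max\{1+r/2,\,3r/2\}$.
\end{itemize}
Then every solution of \eqref{S} satisfies $\|x(t)-x^*\|\to0$, and
\[
\mathcal L_\rho(x(t),\lambda^*)-\mathcal L_\rho(x^*,\lambda^*)=o(\epsilon(t)),\qquad
\|\dot x(t)\|+\|Ax(t)-b\|=o\big(\sqrt{\epsilon(t)}\big).
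\]
\end{theorem}
\begin{proof}
Choose $q\in(r,2)$ such that the hypothesis still holds with $q$ in place of $r$. We only consider times so large that $p\le q$ and $\epsilon\le1$. Since $\omega'\ge(2-q)\omega$, we have $\omega\to\infty$.

In case (i) let $\delta=0$. In case (ii) choose $\delta>0$ with $q-a<\delta<1-q/2$, which is possible because $3q/2<\alpha$. In both cases
\begin{equation}\label{par}
a+\delta-q>0,\qquad 2-q-2\delta>0,\qquad 2a-q>0 .
\end{equation}
Let $P$ be the orthogonal projection onto $\ker A$, and put
\[
U=\frac{\|\nu\|^2}\epsilon,\qquad G=\frac{\ip{Py}v}\omega,\qquad \Sigma=\varphi+|N|+K+U .
\]
We write $\mathcal R$ for any quantity whose absolute value is at most $o(1)(1+\Sigma)$ as $t\to\infty$.

\emph{Step 1: the constraint.} We have $a\|\ell\|^2/(t^4\epsilon)\le2K/t^2$. Hence the definition of $\nu$ and \eqref{nu} give
\begin{equation}\label{U}
\frac{\|Ay\|^2}\epsilon\le2U+\mathcal R,\qquad
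U'=(p-2a)U+\frac{2ak\ip\nu\ell}{t^2\epsilon}\le-(2a-q)U+\mathcal R .
\end{equation}
In particular $\Theta(x)\le C\epsilon(1+\Sigma)$. Lemma \ref{lem:sel}(ii) then shows that $N_-=\mathcal R$, that is,
\begin{equation}\label{Nabs}
N=|N|+\mathcal R .
\end{equation}

\emph{Step 2: the cross term.} Since $|G|\le\omega^{-1/2}\|y\|\sqrt{2K}$ and $\|y\|^2\le C(1+|N|)$, we have $G=\mathcal R$. The derivative of $G$ is needed only in case (ii). Because $APy=0$, the multiplier drops out of it:
\[
G'=\frac{\|Pv\|^2}\omega-(a+2-p)G-\ip{\nabla F(x)/\epsilon+x}{Py}.
\]
Let $z=x-Py$. Convexity of $F/\epsilon+N$ gives
\[
\ip{\nabla F(x)/\epsilon+x}{Py}\ge\varphi+N-F(z)/\epsilon-N(z).
\]
As the range of $A$ is closed, $\|z-x^*\|=\|y-Py\|\le C\|Ay\|$. Moreover $F(z)\le C\|z-x^*\|^2$ and $N(z)\le\frac\epsilon2\|x^*\|^2+\|z-x^*\|^2/\epsilon$. Together with \eqref{U}, this yields a constant $C_0$ such that
\begin{equation}\label{G}
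G'\le2K-\varphi-N+C_0U+\mathcal R .
\end{equation}
In case (i) set $C_0=0$.

\emph{Step 3: conclusion.} Fix $M\ge1$ with $M(2a-q)>\delta C_0$, and let $V=W+\delta G+MU$. By \eqref{W} and \eqref{U}--\eqref{G},
\[
V'\le-(a+\delta-q)\varphi-(a+\delta)|N|-(2-q-2\delta)K-\big(M(2a-q)-\delta C_0\big)U+\mathcal R .
\]
By \eqref{par}, it follows that $V'\le-\kappa\Sigma+o(1)$. On the other hand $V=\varphi+|N|+K+MU+\mathcal R$, so
\[
\tfrac12\Sigma-o(1)\le V\le2M\Sigma+o(1).
\]
Thus $V'\le-\frac\kappa{2M}V+o(1)$, which gives $\limsup V\le0$ and $\Sigma\to0$. Now $\varphi\to0$ and \eqref{U} give the rates for the gap and for $Ax-b$, and Lemma \ref{lem:sel}(i) gives $x(t)\to x^*$. Finally, $\|\dot x\|/\sqrt\epsilon=\|v-ay\|/\sqrt\omega\to0$.
\end{proof}

\begin{remark}
The ball condition is avoided by showing that the term of indefinite sign has a negligible negative part. This device is used in \cite{LHX}; see \cite{CPS} for first-order flows. The energy in \cite{LHX} has a free parameter in $(r,\alpha-r/2)$, so the condition $\alpha>3r/2$ for unconstrained problems is implicit there. The exponent $2\alpha/3$ is also known from \cite{AAD,ACR19}. In \eqref{S}, cancellation of the coupling terms forces that parameter to equal $\alpha-1$. We therefore change it only along $\ker A$, and control the other directions through $\nu$.
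\end{remark}

When $\alpha=1+r$, the term $\varphi$ disappears from \eqref{W}, and the dissipation no longer controls the energy. The next proof recovers the missing information from the convexity inequality between two different points of the trajectory.

\begin{theorem}\label{thm:end}
Let $\rho\ge0$, $\epsilon(t)=c/t^r$ with $c>0$ and $0<r<2$, and $\alpha=1+r$. Then, for arbitrary $A$, every solution of \eqref{S} satisfies $\|x(t)-x^*\|\to0$ and $F(x(t))=O(t^{-r})$.
\end{theorem}
\begin{proof}
In this proof the arguments of all functions are logarithmic times. We have $p=a$, $k>0$, $\epsilon(\tau)=ce^{-a\tau}$ and $\omega(\tau)=ce^{k\tau}$. By \eqref{W},
\begin{equation}\label{e1}
w'=-aD-kK\le-aN-\tfrac a2\|y\|^2 .
\end{equation}
Since $D\ge\ip xy\ge\frac32n-\|x^*\|^2$, we also have
\begin{equation}\label{e2}
w'+\tfrac{3a}2n+kK\le a\|x^*\|^2 .
\end{equation}
In particular $w$, $K$ and $\|y\|^2$ are $O(\tau)$.

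\emph{Step 1: a two-time inequality.} Let $\tau=\sigma-h$ with $h>0$, and put
\[
J=y(\sigma)-e^{-ah}y(\tau)=\int_\tau^\sigma e^{-a(\sigma-u)}v(u)\,du .
\]
The function $F/\epsilon(\tau)+\frac12\|\cdot\|^2$ is $1$-strongly convex. By \eqref{log}, its gradient at $x(\tau)$ is $-(A^*\ell/\epsilon+v'/\omega)(\tau)$. The inner product of this gradient with $y(\tau)$ is $(D+\varphi)(\tau)$. Since $x(\sigma)-x(\tau)=J-(1-e^{-ah})y(\tau)$, we obtain
\begin{equation}\label{two}
\begin{split}
\tfrac12\|x(\sigma)-x(\tau)\|^2\le{}&e^{-ah}\big(\varphi(\sigma)-\varphi(\tau)\big)+n(\sigma)-n(\tau)+(1-e^{-ah})D(\tau)\\
&+\frac{\ip{\ell(\tau)}{AJ}}{\epsilon(\tau)}+\frac{\ip{v'(\tau)}J}{\omega(\tau)} .
\end{split}
\end{equation}
The dual equation and an integration by parts give
\[
\frac{AJ}{\epsilon(\tau)}=ae^{-ah}\int_\tau^\sigma\frac{\ell'}\omega
=ae^{-ah}\Big(\frac{\ell(\sigma)}{\omega(\sigma)}-\frac{\ell(\tau)}{\omega(\tau)}+k\int_\tau^\sigma\frac\ell\omega\Big).
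\]
For $u\ge\tau$ we have $a\ip{\ell(\tau)}{\ell(u)}/\omega(u)\le K(\tau)+K(u)$, because $\omega$ is increasing. Therefore
\begin{equation}\label{t1}
\frac{\ip{\ell(\tau)}{AJ}}{\epsilon(\tau)}\le e^{-ah}\Big((1+kh)K(\tau)+K(\sigma)+k\int_\tau^\sigma K\Big).
\end{equation}

Take a kernel $\chi\in C_c^\infty(0,\infty)$ with $\chi\ge0$ and $\int\chi=1$. We average over $h$, keeping $\sigma$ fixed and $\tau=\sigma-h$. Constants may depend on $\chi$. Since $\partial_\tau J=-e^{-ah}v(\tau)$, integration by parts gives
\begin{equation}\label{t2}
\begin{split}
\int\chi\,\frac{\ip{v'(\tau)}J}{\omega(\tau)}\,dh
&=\int\chi e^{-ah}\frac{\|v(\tau)\|^2}{\omega(\tau)}\,dh+\int\Big(\frac{d\chi}{dh}+k\chi\Big)\frac{\ip{v(\tau)}J}{\omega(\tau)}\,dh\\
&\le2\int\chi e^{-ah}K(\tau)\,dh+C\sigma e^{-k\sigma/2}
\end{split}
\end{equation}
for large $\sigma$. Here we used $\|v\|/\omega\le\sqrt{2K/\omega}$ and $K(\tau)+\|J\|^2=O(\sigma)$.

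Define $Q(\sigma)=\frac12\int\chi\|x(\sigma)-x(\tau)\|^2dh$. Insert $\varphi=w-n-K$ and $D=-(w'+kK)/a$ into \eqref{two}, and use \eqref{t1} and \eqref{t2}. The terms $K(\sigma)$ cancel, and we find
\begin{equation}\label{key}
\begin{split}
Q(\sigma)\le{}&\int\chi e^{-ah}\Big[w(\sigma)-w(\tau)+(4+kh)K(\tau)+k\int_\tau^\sigma K\Big]dh\\
&+\int\chi(1-e^{-ah})\Big[n(\sigma)-n(\tau)-\frac{w'(\tau)+kK(\tau)}a\Big]dh+C\sigma e^{-k\sigma/2}.
\end{split}
\end{equation}

\emph{Step 2: $w$ is bounded and $K$ is integrable.} Choose $\chi$ supported so far to the right that, on its support,
\begin{equation}\label{far}
(4+2kh)e^{-ah}<\frac ka(1-e^{-ah}),\qquad 2he^{-ah}<\frac1{3a}(1-e^{-ah}).
\end{equation}
Define
\[
\Psi(\sigma)=\int\chi\Big\{e^{-ah}\int_\tau^\sigma\big[w(u)+k(\sigma-u)K(u)\big]du+(1-e^{-ah})\Big[\int_\tau^\sigma n-\frac{w(\tau)}a\Big]\Big\}dh .
\]
The derivative of $\int_{\sigma-h}^\sigma(\sigma-u)K(u)\,du$ with respect to $\sigma$ is $\int_\tau^\sigma K-hK(\tau)$. So \eqref{key} and the first inequality in \eqref{far} give
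\begin{equation}\label{Psi}
Q(\sigma)+\kappa\int\chi K(\tau)\,dh\le\Psi'(\sigma)+C\sigma e^{-k\sigma/2}.
\end{equation}
For $h$ in the support of $\chi$, integrating \eqref{e2} shows that each of
\[
\max_{[\tau,\sigma]}w,\qquad k\int_\tau^\sigma K,\qquad \frac{3a}2\int_\tau^\sigma n
\]
is at most $w(\tau)+C$. With the second inequality in \eqref{far}, this gives
\[
\Psi(\sigma)\le C+\int\chi\Big[2he^{-ah}-\frac{1-e^{-ah}}{3a}\Big]w(\tau)\,dh\le C-\kappa w(\sigma).
\]
Thus $\Psi$ is bounded above. By \eqref{Psi} it is nondecreasing up to a convergent term, so it has a finite limit $\Psi_\infty$. The last display now shows that $w$ is bounded, which gives the stated rate. By \eqref{Psi}, $Q$ and $K$ are integrable at infinity.

\emph{Step 3: $w$ converges.} The trajectory $x$ is bounded by Step 2. Theorem \ref{thm:general} and Lemma \ref{lem:sel}(ii) give $N_-\to0$. Let $\sigma_j\to\infty$. By \eqref{e2}, $w(\tau)-a\|x^*\|^2\tau$ is nonincreasing. Helly's theorem and weak-$*$ compactness therefore give a subsequence along which $w(\sigma_j+\cdot)\to w_\infty$ pointwise on $\R$ and $N(\sigma_j+\cdot)\to N_\infty\ge0$ weakly-$*$ in $L^\infty(\R)$. (We extend $N$ by zero before the initial time.) By \eqref{e1},
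\[
a\int_{u_1}^{u_2}N_\infty\le w_\infty(u_1)-w_\infty(u_2)\qquad(u_1<u_2).
\]
So the bounded function $w_\infty$ is nonincreasing, and $N_\infty\in L^1(\R)$.

Since $|N-\chi*N|\le C\sqrt Q$ and $Q$ is integrable, $N_\infty=\chi*N_\infty$. The Fourier transform of the probability density $\chi$ has modulus less than $1$ away from the origin. Hence $N_\infty=0$. Passing to the limit in $\Psi(\sigma_j+\sigma)$ gives, for every $\sigma\in\R$,
\[
\Psi_\infty=\int\chi\Big\{e^{-ah}\int_{\sigma-h}^\sigma w_\infty+(1-e^{-ah})\Big[\frac h2\|x^*\|^2-\frac{w_\infty(\sigma-h)}a\Big]\Big\}dh .
\]
Let $\sigma\to\pm\infty$. Both limits $w_\infty(\pm\infty)$ solve the same scalar linear equation, which does not depend on $(\sigma_j)$. Its coefficient $\int\chi\,[he^{-ah}-(1-e^{-ah})/a]\,dh$ is negative by \eqref{far}. So $w_\infty$ is a constant independent of the sequence, and $w$ converges.

\emph{Step 4: $x$ converges.} From \eqref{e1}, Step 3 and $N_-\to0$ we get $\int_{\sigma-1}^\sigma\|y\|^2\to0$. Now apply \eqref{key} with a new kernel $\chi$, supported in $(0,\eta)$, where $0<\eta<1$. The terms containing $K$ tend to $0$ because $K$ is integrable. The terms containing $w$ and $w'$ tend to $0$ because $w$ converges; for $w'$, first integrate by parts in $h$. Since $1-e^{-ah}\le a\eta$, we obtain $\limsup Q\le a\eta\sup n$. Finally,
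\[
\|y(\sigma)\|^2\le4Q(\sigma)+2\int\chi\|y(\sigma-h)\|^2dh,
\]
so $\limsup\|y\|^2\le4a\eta\sup n$. Letting $\eta\to0$ finishes the proof.
\end{proof}

\begin{remark}
For $\epsilon(t)=c/t^r$ with $0<r<2$, Theorem \ref{thm:strong}(i) covers all $\alpha\ge3$. In that range it also replaces the bounds $O(t^{-r})$ on the gap and $O(t^{-r/2})$ on the velocity in \cite[Theorem 3.5]{ZHF} by little-$o$ bounds.
\end{remark}

\section{Examples: sharpness of the damping conditions}

In this section $t_0>0$, $\alpha>1$, $\rho\ge0$ and $\epsilon(t)=c/t^r$, with $c>0$ and $0<r<2$, are arbitrary but fixed. We say that \eqref{S} is \emph{convergent for $A$} if $\|x(t)-x^*\|\to0$ for every admissible $(f,b)$ and all initial data.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(i)] Suppose that the range of $A$ is not closed. Then \eqref{S} is convergent for $A$ if and only if $\alpha\ge1+r$.
\item[(ii)] Suppose that $A\ne0$ has closed range, and that either $\dim\ker A=\infty$, or $\ker A\ne\{0\}$ and $r\le1$. Then \eqref{S} is convergent for $A$ if and only if $\alpha>\max\{1+r/2,\,3r/2\}$.
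\end{itemize}
\end{theorem}
\begin{proof}
Sufficiency is given by Theorems \ref{thm:strong} and \ref{thm:end}. Necessity in (i) is Proposition \ref{prop:A} below. Necessity in (ii) follows from Propositions \ref{prop:B} and \ref{prop:C}; for $r\le1$ the maximum equals $1+r/2$, so the first of them suffices.
\end{proof}

For $g>0$ we shall use the function $H_g(z)=\int_0^z\min\{\max\{u,0\},g\}\,du$. It is convex and nonnegative, and its derivative is $1$-Lipschitz.

\subsection{Operators whose range is not closed}

If $b=Ax^\circ$, $B=A^*A$ and $\pi=A^*\lambda$, then \eqref{S} implies
\begin{equation}\label{B}
\ddot x+\frac\alpha t\dot x+\nabla f(x)+\pi+\rho B(x-x^\circ)+\epsilon x=0,\qquad
\dot\pi=tB\Big(x-x^\circ+\frac ta\dot x\Big).
\end{equation}
We first show that one small singular value can produce a large excursion.

\begin{lemma}\label{lem:block}
Let $\alpha<1+r$ and $M\ge1$. For all sufficiently small $\sigma>0$ there is a convex $f:\R^2\to[0,\infty)$, with $2$-Lipschitz gradient and $f(0,1)=0$, that has the following property. The solution of \eqref{B} with $B=\operatorname{diag}(0,\sigma^2)$, $x^\circ=(0,1)$ and zero initial data satisfies $\sup_t\|x(t)\|>M$.
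\end{lemma}
\begin{proof}
\emph{Step 1: a profile without inertia.} Here $0<a<r<2$, so $\gamma:=k/(4(a+1))\in(0,\frac12)$. Define $\mu$ and $Y$ on $[0,\infty)$ by the linear equation
\[
\frac{d\mu}{ds}=\frac ka\,sY,\qquad\mu(0)=0,\qquad Y=\frac{1+s^r(\mu-\gamma)}{1+s^{2+r}/a}.
\]
The function $\mu$ increases as long as $Y>0$. Hence $Y>a/(2(a+1))$ on $[0,1]$, so $\mu(1)>\gamma$, and so $Y>0$ everywhere. For $s\ge1$,
\[
\frac d{ds}(\mu-\gamma)\ge\frac{ks^{1+r}}{a+s^{2+r}}(\mu-\gamma).
\]
This gives $\mu-\gamma\ge\kappa s^k$ and then $Y\ge\kappa s^{k-2}=\kappa s^{-a}$. Thus there is $\kappa_0\in(0,1]$ such that $Y\ge\kappa_0\Lambda^{-a}$ on $[0,\Lambda]$ for every $\Lambda\ge1$. Put $\delta=\kappa_0\Lambda^{-a}/(4M)$. Since $a<r$, we can fix $\Lambda$ so large that
\begin{equation}\label{delta}
Y\ge4M\delta\ \text{ on }[0,\Lambda],\qquad \gamma\delta\ge2M(2/\Lambda)^r .
\end{equation}

\emph{Step 2: inertia is negligible.} Define $T$ by $\sigma^2T^2=\epsilon(T)$, so that $T\to\infty$ as $\sigma\to0$. Let $g=\gamma\epsilon(T)$. Constants below do not depend on $T$. Let $(u,\lambda)$ be the solution with zero initial data of
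\begin{equation}\label{lin}
\ddot u+\frac\alpha t\dot u+\sigma\lambda+\rho\sigma^2(u-1)+\epsilon u=g,\qquad
\dot\lambda=t\sigma\Big(u-1+\frac ta\dot u\Big).
\end{equation}
With $s=t/T$, set $\bar u=1-Y(s)$ and $\sigma\bar\lambda=\epsilon(T)\big(\mu(s)-s^2Y(s)/a\big)$. Substitution shows that this pair satisfies the second equation of \eqref{lin} and that $\sigma\bar\lambda+\epsilon\bar u=g$. It therefore satisfies the first equation up to a residual $R$, given by
\[
t^2R=\bar u''+a\bar u'-\rho\,\epsilon(T)s^2Y .
\]
The formula $\bar u=s^r(\gamma-\mu+s^2/a)/(1+s^{2+r}/a)$ shows that $\bar u$, $\bar u'$, $\bar u''$ and $t^2R$ are bounded in absolute value by $Cs^r$ for $s\le\Lambda$.

The difference $(u-\bar u,\lambda-\bar\lambda)$ solves the scalar system \eqref{S} with $f=0$, $A=\sigma$, $b=0$ and the extra force $-R$. Form $v,\varphi,D,K,W$ for this difference, with $x^*=\lambda^*=0$. The force adds $-vR/\epsilon$ to the identity \eqref{W}. On $[t_0,\Lambda T]$ we have $\varphi\le CT^{-2}(u-\bar u)^2$ and $D\ge(u-\bar u)^2$. So for large $T$,
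\[
W'\le|vR|/\epsilon\le\sqrt{2W}\;t^2|R|/\sqrt\omega .
\]
Consequently
\[
\sup_{[t_0,\Lambda T]}|u-\bar u|\le\sup_{[t_0,\Lambda T]}\sqrt{2W}\le\sqrt{2W(t_0)}+C\int_{t_0}^{\Lambda T}(t/T)^r\,t^{r/2-2}\,dt .
\]
As $T\to\infty$, the integral tends to $0$ by dominated convergence. Also $W(t_0)\to0$, because at time $t_0$ we have $\bar u,\bar u'=O(T^{-r})$ and $\bar\lambda=O(T^{-1})$. By \eqref{delta}, for large $T$,
\begin{equation}\label{gap}
1-u\ge3M\delta\ \text{ on }[t_0,\Lambda T],\qquad g\le M\delta .
\end{equation}

\emph{Step 3: the objective.} Let $f(x_1,x_2)=H_g(1-x_2-\delta x_1)$. It is convex and nonnegative, it vanishes at $(0,1)$, and its gradient has Lipschitz constant $1+\delta^2\le2$. Suppose that $\|x(t)\|\le M$ for all $t$.

Initially $1-x_2-\delta x_1>g$. As long as this inequality persists and $t\le\Lambda T$, we have $\nabla f(x)=-g(\delta,1)$. Then $x_2=u$, and \eqref{gap} gives $1-x_2-\delta x_1\ge2M\delta\ge2g$. By continuity, the inequality persists on all of $[t_0,\Lambda T]$. Using \eqref{delta}, we get on $[\Lambda T/2,\Lambda T]$
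\[
x_1''+ax_1'=t^2(g\delta-\epsilon x_1)\ge\tfrac12t^2g\delta\ge\kappa T^{2-r}.
\]
In logarithmic time this interval has length $\ln2$. Multiply by a translate of a fixed nonnegative bump function and integrate by parts. This gives $T^{2-r}\le CM$, which is false for large $T$.
\end{proof}

\begin{proposition}\label{prop:A}
If the range of $A$ is not closed and $\alpha<1+r$, then there is an admissible $(f,b)$ for which the primal trajectory with zero initial data is unbounded.
\end{proposition}
\begin{proof}
Since the range is not closed, the positive spectrum of $B=A^*A$ accumulates at $0$. We construct mutually orthogonal spectral subspaces $\X_j$ of $B$, $j\ge1$, by induction.

Choose $\sigma_j^2>0$ in the spectrum, below all intervals used at earlier stages, and small enough for Lemma \ref{lem:block} with $M=4^j$. Let $f_j$ be the resulting function, and let $t_j$ be a time at which the planar solution has norm greater than $4^j$. Given a small $\eta>0$, choose compact intervals $I_j,\tilde I_j\subset(0,\infty)$ that lie in the $\eta$-neighborhoods of $\sigma_j^2$ and of $0$, respectively. We take them disjoint from each other and from the earlier intervals, and with nonzero spectral projections $\Pi_j,\tilde\Pi_j$. Take unit vectors $e_j,\tilde e_j$ in the ranges of these projections. Let $\X_j$ be the range of $\Pi_j+\tilde\Pi_j$, and let $\hat f_j(x)=f_j(\ip x{\tilde e_j},\ip x{e_j})$.

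Let $z_j$ be the primal solution of \eqref{B} in $\X_j$ with objective $\hat f_j$, with $x^\circ=e_j$, and with zero initial data. If $B$ were replaced by $\sigma_j^2\Pi_j$, this would be the planar solution. On $\X_j$ the two operators differ by at most $\eta$ in norm. By Gronwall's inequality on $[t_0,t_j]$, we can fix $\eta$ so small that $\|z_j(t_j)\|>4^j$.

Now put
\[
x^\circ=\sum_j2^{-j}e_j,\qquad b=Ax^\circ,\qquad f(x)=\sum_j4^{-j}\hat f_j(2^jx).
\]
The $j$th summand of $f$ depends only on the $\X_j$-component of $x$, has a $2$-Lipschitz gradient, and lies between $0$ and $\|(\Pi_j+\tilde\Pi_j)(x-x^\circ)\|^2$. Hence $f$ is finite and convex, its gradient is $2$-Lipschitz, and $(x^\circ,0)\in\Omega$. System \eqref{B} decouples, and the $\X_j$-component of the solution with zero initial data is $2^{-j}z_j$. Thus $\|x(t_j)\|>2^j$.
\end{proof}

\subsection{The threshold $1+r/2$}

The next example applies already to a single constraint in $\R^2$.

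\begin{proposition}\label{prop:B}
If $A\ne0$, $\ker A\ne\{0\}$ and $\alpha\le1+r/2$, then \eqref{S} is not convergent for $A$.
\end{proposition}
\begin{proof}
Here $2a\le r<2$. Take a unit vector $e\in\ker A$, let $b=0$, and let
\[
f(x)=H_1(\|x+2e\|)-\ip xe .
\]
Then $\nabla f(x)+e$ is the projection of $x+2e$ onto the closed unit ball. So $(f,0)$ is admissible, $\nabla f(0)=0$, $x^*=0$, and we may take $\lambda^*=0$.

Fix $z$ with $\|Az\|=1$. Consider the solution with $x=z$, $v=0$ and $\lambda=0$ at a large time $T$. By \eqref{ew}, $\epsilon w\le C(T/t)^a$ for $t\ge T$, with $C$ independent of $T$. Hence
\[
t^{a-2}\|\lambda(t)\|\le CT^{a/2}t^{a/2-1}.
\]
By \eqref{nu}, $(t^a\nu)'=ak\,t^{a-2}\lambda$. It follows that $t^aAx(t)=t^a\nu+at^{a-2}\lambda$ has a limit within distance $CT^{a-1}$ of $T^aAz$. We fix $T$ so large that this limit is nonzero. Write $x=ue+x^\perp$ with $x^\perp\perp e$. Then $\|x^\perp\|\ge\|Ax\|/\|A\|\ge\kappa t^{-a}$ for large $t$.

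Suppose that $x(t)\to0$. Since $Ae=0$ and $\epsilon u=o(t^{-2a})$, for large $t$ we have
\[
\ddot u+\frac\alpha t\dot u=1-\frac{2+u}{\sqrt{(2+u)^2+\|x^\perp\|^2}}-\epsilon u\ge\frac{\|x^\perp\|^2}{10}-\epsilon u\ge\kappa t^{-2a}.
\]
Multiplying by $t^\alpha$ and integrating gives $\dot u\ge\kappa t^{1-2a}$ for large $t$. As $a<1$, this forces $u\to\infty$, a contradiction.
\end{proof}

\subsection{The threshold $3r/2$}

Here we prescribe the trajectory and then recover the objective by convex interpolation, as is done in performance estimation \cite{THG}.

\begin{proposition}\label{prop:C}
If $\dim\ker A=\infty$ and $\alpha\le3r/2$, then \eqref{S} is not convergent for $A$.
\end{proposition}
\begin{proof}
Let $q=2\alpha/3$, so that $q\le r<2$. Identify a closed subspace of $\ker A$ with $L^2(\R)$.

\emph{Step 1: a curve.} By scaling, choose $d>0$ and $\zeta\in C_c^\infty(0,d)$ such that $\zeta$ and its derivative both have $L^2$-norm $1$. Let $\Gamma(\theta)=\zeta(\cdot-\theta)$, and denote derivatives in $\theta$ by subscripts. Then $\ip\Gamma{\Gamma_\theta}=\ip{\Gamma_\theta}{\Gamma_{\theta\theta}}=0$ and $\ip\Gamma{\Gamma_{\theta\theta}}=-1$. There is $\kappa_1>0$ such that, for $|\theta_2-\theta_1|\le d$,
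\begin{equation}\label{helix}
\int_{\theta_1}^{\theta_2}\ip{\Gamma_{\theta\theta}(\theta_1)-\Gamma_{\theta\theta}(\theta)}{\Gamma_\theta(\theta)}\,d\theta
=\tfrac12\|\Gamma_\theta(\theta_2)-\Gamma_\theta(\theta_1)\|^2\ge\kappa_1(\theta_2-\theta_1)^2 .
\end{equation}
Indeed, the integral equals $\ip{\Gamma_{\theta\theta}(\theta_1)}{\Gamma(\theta_2)-\Gamma(\theta_1)}$. Integration by parts in $L^2(\R)$ turns this into $1-\ip{\Gamma_\theta(\theta_1)}{\Gamma_\theta(\theta_2)}$. The lower bound follows by compactness, because $\Gamma_\theta$ is injective and $\Gamma_{\theta\theta}\ne0$.

\emph{Step 2: radius and speed.} Take $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1=\chi(0)$. For $\tau=\ln t\ge1$ let
\[
R(\tau)=\frac1\tau+\sum_{j\ge2}\chi\big(j^2(\tau-j)\big).
\]
Then $1/\tau\le R\le2$, $\limsup R\ge1$ and $\int^\infty R^2d\tau<\infty$. Write $\mathcal Mu(\tau)=\int_0^\infty e^{-qh}u(\tau+h)\,dh$. With $M=4c/\kappa_1$, set
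\[
\beta=t^q\epsilon R^2,\qquad \xi=\tfrac13\big(\beta+r\mathcal M\beta+2\tau^{-2}\big),\qquad V=M+\xi+q\int_\tau^\infty\xi .
\]
Since $q\le r$, we have $\beta\le cR^2\le4c$. So $\xi$ is bounded and integrable, and $V$ is bounded. An integration by parts gives $q\mathcal MV=V-\xi$. The functions $R,1/R,\beta,V,1/V$ and each of their derivatives grow at most polynomially in $\tau$. Define
\[
\dot\theta=t^{-q/2}\sqrt V/R,\qquad x=R\,\Gamma(\theta),\qquad g=-\Big(\ddot x+\frac\alpha t\dot x+\epsilon x\Big).
\]
Note that $\theta'\ge\kappa e^{(1-q/2)\tau}$. Write $\mathcal O_*$ for terms that decay exponentially in $\tau$ together with their first derivatives. With $\Lambda=R\dot\theta^2=t^{-q}V/R$, differentiation gives
\begin{equation}\label{g}
g=-\Lambda\big(\Gamma_{\theta\theta}+c_1\Gamma_\theta+c_0\Gamma\big),\qquad c_1=\mathcal O_*,\qquad c_0=\beta/V+\mathcal O_* .
\end{equation}
The function
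\[
\phi(t)=-\tfrac12\|\dot x\|^2-\tfrac12\epsilon R^2+\int_t^\infty\Big(\alpha\|\dot x\|^2+\frac r2\epsilon R^2\Big)\frac{ds}s
\]
satisfies $\dot\phi=\ip g{\dot x}$. Using $t^q\|\dot x\|^2=V+\mathcal O_*$ and $\alpha=3q/2$, we find
\[
t^q\phi=-\frac V2-\frac\beta2+\alpha\mathcal MV+\frac r2\mathcal M\beta+\mathcal O_*=V-\beta-\tau^{-2}+\mathcal O_* .
\]
By \eqref{g}, $t^q\ip gx=V-\beta+\mathcal O_*$ and $\|g\|^2=O(\tau^2t^{-2q})$. We may assume $\kappa_1\le\frac12$, so that $V-\beta\ge4c$. Therefore, for large $t$,
\begin{equation}\label{margins}
\phi\ge\|g\|^2,\qquad \ip gx-\phi=t^{-q}(\tau^{-2}+\mathcal O_*)\ge\|g\|^2 .
\end{equation}

\emph{Step 3: interpolation.} Let the subscripts $1,2$ on $x,g,\phi,\theta,R,\Lambda$ denote values at times $t_1,t_2$. We claim that, for all sufficiently large $t_1$ and $t_2$,
\begin{equation}\label{CW}
\Delta:=\phi_2-\phi_1-\ip{g_1}{x_2-x_1}\ge\|g_2-g_1\|^2 .
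\end{equation}

If $|\theta_2-\theta_1|\ge d$, the support of $g_1$ is disjoint from those of $x_2$ and $g_2$. Then \eqref{margins} gives
\[
\Delta=\phi_2+\ip{g_1}{x_1}-\phi_1\ge\|g_2\|^2+\|g_1\|^2=\|g_2-g_1\|^2 .
\]

If $|\theta_2-\theta_1|\le d$, use $\theta$ as the parameter. The $\theta$-derivatives of $c_0$, $c_1$, $\ln R$ and $\ln\Lambda$ tend to $0$, because $\theta'$ grows exponentially. So, uniformly for $|\theta-\theta_1|\le d$ as $t_1\to\infty$,
\[
\|x_\theta/R_1-\Gamma_\theta\|=o(1),\qquad \|g_\theta/\Lambda_1+\Gamma_{\theta\theta\theta}\|\le4c/M+o(1)=\kappa_1+o(1).
\]
Since $\Delta=\int_{\theta_1}^{\theta_2}\ip{g-g_1}{x_\theta}\,d\theta$, comparison with \eqref{helix} gives
\[
\Delta\ge\big(\tfrac12\kappa_1-o(1)\big)R_1\Lambda_1(\theta_2-\theta_1)^2,\qquad
\|g_2-g_1\|^2\le C\Lambda_1^2(\theta_2-\theta_1)^2 .
\]
As $\Lambda/R=O(\tau^2t^{-q})\to0$, this proves \eqref{CW}.

By Lemma \ref{lem:ext}, there is a convex $f$ with Lipschitz gradient such that $\nabla f(x(t))=g(t)$ for all large $t$. Take $b=0$. Since $x(t)\in\ker A$, the pair $(x,0)$ solves \eqref{S} for large $t$, and it extends backwards to a solution on $[t_0,\infty)$. The curve $x(t)$ is bounded and its support moves to infinity, so $x(t)\rightharpoonup0$. Also $\|\nabla f(x(t))\|\to0$. By convexity and weak lower semicontinuity, $0$ minimizes $f$. Thus $(f,0)$ is admissible and $x^*=0$, whereas $\limsup\|x(t)\|=\limsup R\ge1$.
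\end{proof}

\begin{remark}
If $A$ is injective with closed range, Theorem \ref{thm:general} gives convergence for every $\alpha>1$. So for $A\ne0$ and $0<r<2$, exactly one case is not decided here: $A$ has closed range, $0<\dim\ker A<\infty$, $r>1$ and $1+r/2<\alpha\le3r/2$.
\end{remark}

\end{document}
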